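# Expectation Propagation Beyond Trees for LDPC Decoding over the BEC: The Exact Order of the Gain for Regular Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-structure expectation propagation (TEP) decoder improves on belief propagation (BP) over the binary erasure channel (BEC) by keeping relations between pairs of bits. We determine how much can be gained from relations among larger sets. The width-$w$ decoder adds parity equations in every possible way, provided that no equation involves more than $w$ erased bits. Consider the $(\ell,r)$-regular low-density parity-check (LDPC) ensemble of length $n$, with $3\le \ell<r$, and erase the bits in random order. For every $r+9\le w\le n$, we prove that with high probability this decoder corrects

$$\Theta\big(n^{1/3}w^{2/3}\log^{1/3}(2n/w)\big)$$

more erasures than BP. Hence, the width needed to exceed the BP threshold by a small $\delta$ is $\Theta(n\delta^{3/2}/\sqrt{\log(1/\delta)})$. For the same ensembles, expectation propagation over adaptively chosen junction trees with bounded bags gains $O((n\log n)^{1/3})$ erasures, and an explicit peeling-type extension of the TEP decoder attains this order. The logarithm arises because a decoder can use bits of the code as abbreviations for sums of other bits.

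## I. Introduction

Low-density parity-check (LDPC) codes [1] are usually decoded by belief propagation (BP). Over the binary erasure channel (BEC), BP reduces to the peeling decoder, which removes check nodes of degree one until none is left [2], [3]. Its asymptotic performance is described by a threshold $\epsilon_{\rm BP}$. At length $n$, the number of erasures that it corrects fluctuates on the scale $\sqrt n$, and the refined scaling laws contain a further term of order $n^{1/3}$ [4], [5].

Expectation propagation (EP) extends BP by matching joint marginals along a chosen structure [6]. Olmos, Murillo-Fuentes and Pérez-Cruz [7] applied it to LDPC codes with a tree structure. Over the BEC they obtained the TEP decoder, which also removes check nodes of degree two by merging their two variables. They reported a gain at finite lengths and proposed a scaling law for it on empirical grounds. They left open the search for practical ensembles with an improved threshold. At the other extreme, EP with a structure of unrestricted size achieves maximum-likelihood decoding [8].

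In this paper, we ask how far the approach of [7] can be taken when pairs are replaced by sets of bounded or growing size. Over the BEC, a marginal constraint on a set of bits is a system of parity equations among them. The relevant parameter is therefore the *width*, i.e., the largest number of erased bits in an equation handled by the decoder.

For regular ensembles with variable degree at least three and check degree $r$, we find the gain over BP, up to constant factors, for every width from $r+9$ to $n$. The upper bound holds for every processing order and every adaptive choice of the structure. For the lower bound, we guess a few well-chosen bits symbolically and then compress the resulting equations. Both arguments produce the same factor $\log^{1/3}(2n/w)$.

The paper proceeds as follows. Section II defines the decoders and states the results. Section III describes the residual graph shortly before BP succeeds. Section IV bounds the width from below, and Section V constructs matching decoders. Section VI completes the proofs of the main results, and Section VII concludes. The longer proofs of the lemmas are in the appendices.

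## II. Decoding with Higher-Order Marginal Constraints

Fix integers $3\le\ell<r$. The Tanner graph has $n$ variable nodes with $\ell$ *stubs* each and $\ell n/r$ check nodes with $r$ *sockets* each. Stubs are matched to sockets uniformly at random. Degrees count edges with multiplicity, and equations are taken modulo 2.

An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. The graph is simple with probability bounded away from zero, so the results also hold for simple graphs. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $\ell$ and $r$, and may change from line to line.

We use two standard facts about this ensemble. First, there is $\omega>0$ such that whp

$$\text{every nonempty stopping set has more than }\omega n\text{ bits}\tag{1}$$

[22]. In particular, every nonzero codeword then has weight above $\omega n$. Second, BP whp recovers the whole block over the BEC($\epsilon$) if $\epsilon<\epsilon_{\rm BP}$, and whp fails if $\epsilon>\epsilon_{\rm BP}$ [2], [3].

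### A. The width-$w$ decoder

By linearity, we assume that the zero codeword is sent. An *equation* is a sum of unknowns that is asserted to vanish. Its *weight* $|e|$ is the number of unknowns in it, and a *unit* equation has weight one. The *initial* equations are the checks restricted to the erased bits, together with the zero equation.

**Definition 1.** A *derivation of width $w\ge r$* is a sequence of equations of weight at most $w$, each of which is initial or the sum of two earlier ones. The *width-$w$ decoder* succeeds if the unit equation of every erased bit has such a derivation.

This decoder succeeds whenever BP does. Its success is preserved when more bits are received, since we can delete them from every equation.

There are two natural ways of imposing marginal constraints on $k$ bits.

- *$k$-wise consistency.* For every set of at most $k$ erased bits, keep the support of its marginal. Initially, this consists of the assignments that satisfy the initial equations contained in the set. Delete assignments until the supports of nested sets agree under projection.
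- *Junction-tree EP.* Keep a junction tree whose bags have at most $k$ erased bits, and a system of equations in each bag, initially empty. An update adds one check, chooses any new such tree, and retains the implied equations that fit in one of its bags. This is the update of [7, Sec. III] with bags in place of pairs. We allow the best sequence of checks and trees for the given code and erasure pattern.

Either decoder succeeds if it determines every erased bit.

### B. The TEP⁺ decoder

Consider a partition of the bits together with an extra symbol $0$. To *reduce* an equation, replace each bit by its class, delete the class of $0$, and cancel modulo 2.

> **Algorithm 1: the TEP⁺ decoder.**
> 1. Put the received bits in the class of $0$, and each erased bit in a class of its own.
> 2. Look for a sum of at most $r$ checks whose reduction has weight one or two. If there is none, go to Step 4.
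> 3. If the weight is one, merge that class with the class of $0$. If it is two, merge the two classes. Return to Step 2.
> 4. Declare success if a single class remains.

With single checks in Step 2, this is the TEP decoder. The algorithm runs in polynomial time for fixed $r$.

Write $D\preceq D'$ if $D'$ succeeds whenever $D$ does.

**Lemma 1.**
1. If $k\ge 3r/2$, then width $\lfloor 2k/3\rfloor\preceq k$-wise consistency $\preceq$ width $k$.
2. Junction-tree EP with bags of size $k$ $\preceq$ width $2k+r$.
3. TEP $\preceq$ TEP⁺ $\preceq$ junction-tree EP with bags of size $r^2+2$.

*Proof.* See Appendix A. ∎

### C. Main results

Order the bits uniformly at random, independently of the code. *At index $i$*, the first $i$ bits are received and the others are erased. Let $\tau_D$ be the least index at which decoder $D$ succeeds, and define its *gain* by

$$G_D=\tau_{\rm BP}-\tau_D .$$

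We write $\tau_w$ and $G_w$ for the width-$w$ decoder. The area between the average block error curves of BP and of this decoder, as functions of $\epsilon$, equals $\mathbb E[G_w]/(n+1)$.

**Theorem 1.** Let $3\le\ell<r$. There are $c,C>0$ such that, for every integer sequence $r+9\le w(n)\le n$, whp

$$c\,n^{1/3}w^{2/3}\log^{1/3}\frac{2n}{w}\;\le\;G_w\;\le\;C\,n^{1/3}w^{2/3}\log^{1/3}\frac{2n}{w}.$$

**Theorem 2.** Let $3\le\ell<r$. The gain of TEP⁺ is whp $\Theta((n\log n)^{1/3})$. The same holds for junction-tree EP with any fixed bag size $k\ge r^2+2$, with constants that may depend on $k$.

**Corollary 1.** Let $3\le\ell<r$. Every decoder of width $o(n)$ has block threshold $\epsilon_{\rm BP}$. Moreover, there are $c,C,\delta_0>0$ with the following property. For fixed $0<\delta\le\delta_0$, over the BEC($\epsilon_{\rm BP}+\delta$), the width-$w$ decoder

$$\text{fails whp if } w\le \frac{c\,n\delta^{3/2}}{\sqrt{\log(1/\delta)}},\qquad \text{and succeeds whp if } w\ge \frac{C\,n\delta^{3/2}}{\sqrt{\log(1/\delta)}}.$$

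Theorem 1 also shows that the gain reaches $\sqrt n$, the scale of the BP waterfall, when $w$ is of order $n^{1/4}/\sqrt{\log n}$.

### D. Connection to previous works

Two earlier results limit related extensions of standard decoders for regular codes. Zhu [12] showed that giving the peeling decoder all dual codewords up to a certain logarithmic weight leaves its threshold unchanged. In that model, weight is counted on all bits and no derivation is required. Ghazi and Lee [13] showed that a linear number of rounds of the Sherali–Adams hierarchy corrects only an $O(1/r)$ fraction of errors. Neither work gives the gain as a function of the allowed size.

The width of Definition 1 is the Gaussian width of Ben-Sasson and Impagliazzo [9]. The correspondence between width and local consistency is familiar from resolution [11]. Our lower bound starts, as in [9], [10], from a derived equation that uses an intermediate number of checks. The usual expansion estimate is then replaced by a weighted count and a pruning argument.

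Symbolic guessing is the idea behind [14] and the Maxwell decoder [15]. Abbreviating an expression by a variable is Tseitin's extension rule [16]. Our decoder cannot create variables and must find them in the code. The exchange of matchings in Lemma 9 is standard [17].

Near-critical cores were studied in [5], [18], and the contraction of degree-two equations also appears in [19]. The components that we contract behave like those of barely subcritical percolation on a random regular graph [20]. The labels in Appendices B and D are a device of Janson and Luczak [21].

## III. The Residual Graph Near the Critical Point

Throughout Sections III–V, $\eta=\eta(n)$ is a sequence such that

$$0<\eta\le\eta_0,\qquad N:=n\eta^3\to\infty ,$$

and we put $L:=\log(1/\eta)$. The small constant $\eta_0$ is chosen after all other constants. Note that $n^{3/5}=o(\eta n)$.

### A. Degree distribution

Define

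$$\rho_j(x)=\binom{r-1}{j-1}x^j(1-x)^{r-j},\qquad h(x)=\sum_{j\ge2}\rho_j(x)=x\big(1-(1-x)^{r-1}\big),$$

$$\mu(x)=(\ell-1)\frac{\rho_2(x)}{h(x)}=\frac{(\ell-1)(r-1)}{\sum_{i=0}^{r-2}(1-x)^{-i}} .$$

The function $\mu$ has a strictly negative derivative on $[0,1)$ and decreases from $\ell-1$ to $0$. Let $x^*\in(0,1)$ be the solution of $\mu(x^*)=1$.

For the index $i_0$ in the next lemma, let $\Gamma$ be the residual graph of BP at index $i_0$. Let $R_j$ be the number of its sockets in checks of degree $j$.

**Lemma 2.** There is a random index $i_0$, determined by a partial exposure $\mathcal H$ of the code and the order, such that whp:

1. $R_1=0$ and, for some $x_0\in[x^*+\eta,x^*+4\eta]$, we have $|R_j-\ell n\rho_j(x_0)|\le n^{3/5}$ for $2\le j\le r$;
2. $\tau_{\rm BP}\ge i_0+cn\eta^2$.

The exposure $\mathcal H$ determines the nodes and degrees of $\Gamma$. Given $\mathcal H$, the matching in $\Gamma$ and the order of the $n-i_0$ erased bits are uniform and independent.

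*Proof.* See Appendix B. ∎

All estimates on $\Gamma$ below are made given an $\mathcal H$ that satisfies item 1, and are uniform in $\mathcal H$. In particular, $R_3=\Theta(n)$.

### B. Components

Regard each degree-two check of $\Gamma$ as an edge between bits. A *component* is a connected component $v$ of this multigraph, and $|v|$ is its number of bits. A stub is *free* if it is not attached to a degree-two check. A tree component has $(\ell-2)|v|+2\ge|v|$ free stubs. Given the degree-two checks, the free stubs are matched uniformly to the remaining sockets.

**Lemma 3.** There is $c_1>0$ such that whp the following hold.

1. For every real $1\le k\le\eta^{-2}$, at most $Cnk^{-3/2}$ components have size at least $k$, and at least $cnk^{-3/2}$ tree components do.
2. $\sum_{v:\,|v|\ge\eta^{-2}}\exp(c_1\eta^2|v|)\le CN$.

*Proof.* See Appendix C. ∎

For a large constant $A$, define

$$\sigma_j=\exp\big(-A(2\cdot4^j-2^j)\big),\qquad V_j=\{\text{tree components }v:\ \eta^2|v|\ge\sigma_j\}.$$

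Then $V_0\subseteq V_1\subseteq\cdots$. Let $d^*$ be the largest $j$ with $\sigma_j\ge\eta^2$, so that

$$2^{d^*}\ge\tfrac12\sqrt{L/A}.\tag{2}$$

For $j\le d^*$, Lemma 3 gives, with constants independent of $A$,

$$|V_j|\le CN\sigma_j^{-3/2},\qquad \#\{\text{free stubs in }V_j\}\ge c\,n\eta\,\sigma_j^{-1/2}.\tag{3}$$

**Lemma 4.** If $A$ is large enough, then whp:

1. $\tau_{\rm BP}\le i_0+Cn\eta^2$;
2. BP recovers all of $\Gamma$ when it is given the bits of the components in $V_0$.

*Proof.* See Appendix D. ∎

### C. The contracted system

The *contracted system at index $i\ge i_0$* has one unknown for each component. Write $[b]$ for the component of bit $b$. Its initial equations are zero, the images of the checks of $\Gamma$ under $b\mapsto[b]$, and the unit equations $[b]$ for the bits of $\Gamma$ that are received at index $i$.

**Lemma 5.** Let $w\ge r$. If the width-$w$ decoder succeeds at index $i_0$, then every unit equation of the contracted system at $i_0$ has a width-$w$ derivation. The converse holds at every index $i\ge i_0$.

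*Proof.* Send each bit $b$ of $\Gamma$ to $[b]$ and all other bits to zero. This linear map does not increase weights, which proves the first statement.

For the converse, work on the bits erased at index $i_0$, and treat the bits received later as unit equations. BP gives the unit equations of the bits outside $\Gamma$. Choose a representative in each component. Summing degree-two checks along paths gives $b+b'$ for each bit $b$ with representative $b'$. Adding $b+b'$ to an equation that contains $b$ does not increase its weight. We thus obtain the initial equations of the contracted system on the representatives, and we can copy its derivations. This yields all unit equations. Finally, delete the bits received after $i_0$. ∎

## IV. A Lower Bound on the Width

### A. A weighted count of check sets

For a component $v$, put

$$y_v=\eta^2|v|,\qquad u_v=\max\{0,\tfrac12\log(1/y_v)\}\in[0,L].$$

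Let $T$ be a set of checks of $\Gamma$ of degree at least three. Let $B(T)$ be the set of components attached to exactly one socket of $T$, and $I(T)$ the set of those attached to at least two. Let $X(T)\ge0$ be the number of sockets of $T$ minus $3|T|$. Define

$$\Psi(T)=L\,X(T)+\sum_{v\in I(T)}(u_v-\sqrt{u_v})-\sum_{v\in B(T)}(u_v+\sqrt{u_v}).$$

**Lemma 6.** Condition on degree-two checks that satisfy Lemma 3. For $1\le m\le cN$ and $\zeta=\sqrt{m/N}$,

$$\mathbb E\sum_{|T|=m}\zeta^{|B(T)|}e^{\Psi(T)}\le(C\zeta)^m .$$

*Proof.* Give $v$ the weight $\alpha_v=\zeta e^{-u_v-\sqrt{u_v}}$ if it is attached to one socket of $T$, and $\beta_v=e^{u_v-\sqrt{u_v}}$ if it is attached to more. Set

$$f_v=\alpha_v\zeta y_v+\beta_v\sum_{j\ge2}\frac{(\zeta y_v)^j}{j!}.$$

If $y_v\le1$, then $y_v=e^{-2u_v}$ and $f_v\le2\zeta^2e^{-3u_v-\sqrt{u_v}}$. By Lemma 3, at most $CNe^{3j}$ components have $u_v\in[j,j+1)$, and $\sum_je^{-\sqrt j}$ converges. If $y_v>1$, then $f_v\le C\zeta^2e^{c_1y_v}$, because we may assume $\zeta\le c_1/2$. Therefore,

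$$\sum_vf_v\le CN\zeta^2=Cm .$$

Fix $T$, and let $D=3m+X(T)\le rm$ be its number of sockets. There are $\Theta(n)$ free stubs, and $v$ has at most $\ell|v|$ of them. A given assignment of the $D$ sockets to components, with $j_v$ sockets assigned to $v$, thus has probability at most $\prod_v(Cy_v/(\eta^2n))^{j_v}$. There are $D!/\prod_vj_v!$ assignments with given multiplicities. The expected product of the weights is consequently at most

$$\Big(\frac{C}{\eta^2n\zeta}\Big)^D D!\prod_v(1+f_v)\le\Big(\frac{CD}{\eta^2n\zeta}\Big)^De^{Cm}\le C^m(\zeta\eta)^D,$$

where we used $D\le r\zeta^2n\eta^3$. After multiplication by $e^{LX(T)}=\eta^{-X(T)}$, this is at most $C^m(\zeta\eta)^{3m}$. The number of sets $T$ is at most $(en/m)^m=(e/(\zeta^2\eta^3))^m$, and the lemma follows. ∎

### B. Pruning a derivation

**Proposition 1.** There is $c_0>0$ such that whp the width-$w$ decoder fails at index $i_0$ for all $w\le c_0N/\sqrt L$.

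*Proof.* Let $m_0=\lceil\theta N\rceil$, where $\theta$ is a small constant. Lemma 6 has two consequences, each of which holds whp.

*(a) If $m_0/2\le|T|\le2m_0$ and $|B(T)|\le|T|/2$, then $\Psi(T)\le-24rm_0$.*

By Markov's inequality, the sum in Lemma 6 exceeds $(2C\zeta)^m$ with probability at most $2^{-m}$. Whp this happens for no $m\in[m_0/2,2m_0]$. Then $e^{\Psi(T)}\le(2C\sqrt\zeta)^m\le e^{-48rm}$ for small $\theta$.

*(b) The unit equation of some component is not the sum of the images of fewer than $m_0$ checks.*

Suppose that $y_v\ge1$ and that the images of the $m$ checks of $T$ sum to $v$. Then $m\ge1$ and $B(T)\subseteq\{v\}$. Since $u_v=0$ and $u-\sqrt u\ge-1/4$, we have $\Psi(T)\ge-rm$. The expected number of such sets with $m<m_0$ is at most

$$\sum_{1\le m<m_0}\zeta^{-1}(e^rC\zeta)^m=O(1)$$

for small $\theta$. Different components need different sets, and at least $cN\to\infty$ components have $y_v\ge1$. This proves (b).

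Now suppose that the decoder succeeds. We may assume $w\le m_0/12$, since $L\ge1$. By Lemma 5, the unit equation in (b) has a width-$w$ derivation in the contracted system. Attach to each equation a set of checks of degree at least three whose images sum to it, taking symmetric differences at additions. By (b), some set has at least $m_0$ checks. The first such set $T_0$ satisfies

$$m_0\le|T_0|\le2m_0,\qquad|B(T_0)|\le w.$$

By (a), we have $LX(T_0)\le-24rm_0+|I(T_0)|/4+2wL\le2wL$. Hence $X(T_0)\le2w$.

Obtain $T_{j+1}$ from $T_j$ by deleting every check attached to $B(T_j)$, and put $b_j=|B(T_j)|$. At most $b_j$ checks are deleted. They have at most $3b_j+2w$ sockets, of which $b_j$ are attached to $B(T_j)$. Every component touched by $T_{j+1}$ belongs to $I(T_j)$, so each member of $B(T_{j+1})$ is attached to one of the other deleted sockets. Therefore,

$$b_{j+1}\le2b_j+2w,\qquad\text{and so}\qquad b_j\le3w2^j .$$

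Let $J\ge0$ be the largest integer with $3w2^J\le m_0/4$. Then $2^J>m_0/(24w)$. For $j\le J$, we have $|T_j|\ge3m_0/4$ and $b_j\le m_0/4$, so (a) applies to $T_j$.

Define $z_j\ge0$ by letting $2rm_0z_j^2$ be the sum of $u_v$ over the components touched by $T_j$. There are at most $2rm_0$ such components. By the Cauchy–Schwarz inequality, the corresponding sum of $\sqrt{u_v}$ is at most $2rm_0z_j$. Also, $\sum_{v\in I(T_j)}u_v\ge2rm_0z_{j+1}^2$. It follows that $\Psi(T_j)\ge2rm_0(2z_{j+1}^2-z_j^2-z_j)$, and (a) yields

$$z_j^2+z_j\ge2z_{j+1}^2+12,\qquad 0\le j\le J .$$

Thus $z_J\ge3$ and $z_j+\frac12\ge\sqrt2\,z_{j+1}$. The latter implies $z_j-2\ge\sqrt2\,(z_{j+1}-2)$, so that $z_0\ge2+2^{J/2}$.

Finally, $\sum_{v\in B(T_0)}u_v\le wL$ gives $0\ge\Psi(T_0)\ge2rm_0(z_0^2-z_0)-2wL$. We conclude that

$$wL\ge m_02^J>\frac{m_0^2}{24w},$$

which implies $w>\theta N/\sqrt{24L}$. ∎

## V. Decoding with Compressed Equations

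Treating the components of $V_0$ as symbolic unknowns gives derivations of width $O(N)$. A degree-three check with image $v+v'+v''$ allows us to replace $v+v'$ by $v''$. Such checks are plentiful if $v''$ may be much smaller than $v$ and $v'$. We show that each passage from $V_j$ to $V_{j+1}$ roughly halves the width. By (2), the total saving is a factor of order $\sqrt L$.

### A. Abbreviations in the residual graph

Let $s_j=\lceil N4^{-j}\rceil+1$.

**Lemma 7.** If $A$ is large enough, then whp the following holds for all $0\le j<d^*$. Every set of $s_j$ components of $V_j$ contains distinct $v,v'$ such that some degree-three check has image $v+v'+v''$ with $v''\in V_{j+1}$.

*Proof.* Condition on degree-two checks that satisfy Lemma 3, and fix $j$ and the set. Take two disjoint groups of $\lfloor s_j/2\rfloor$ of its components. In each group, mark

$$q=\lfloor s_j/2\rfloor\,\lceil\sigma_j\eta^{-2}\rceil$$

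free stubs. Then $s_j\sigma_j\eta^{-2}/3\le q\le2\sigma_jn\eta$. By (3), the number $Q$ of free stubs in $V_{j+1}$ is at least $cn\eta\sigma_{j+1}^{-1/2}$, which exceeds $8q$ for large $A$.

Repeatedly take an unexposed marked stub of the first group, and expose its check and all stubs attached to that check. Before each of the first $\lceil q/(2r)\rceil$ rounds, fewer than $q/2$ stubs have been exposed. With conditional probability at least $cqQ/n^2$, the round finds a degree-three check with a marked stub of the second group and a third stub in $V_{j+1}$.

Since $\sigma_j^2\sigma_{j+1}^{-1/2}=e^{A2^j}$, all rounds fail with probability at most

$$\exp(-cq^2Q/n^2)\le\exp\big(-c\,s_j4^{-j}e^{A2^j}\big).$$

By (3), the number of sets is at most $(e|V_j|/s_j)^{s_j}\le\exp(CA4^js_j)$. These constants do not depend on $A$. For large $A$, the statement therefore fails at level $j$ with probability at most $\exp(-8^js_j)\le\exp(-2^jN)$. The sum over $j$ tends to zero. ∎

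From now on, $A$ is fixed so that Lemmas 4 and 7 hold. Thus $|V_0|\le CN$.

### B. The initial derivation

**Definition 2.** Let $V$ be a set of components. An equation is *$V$-thin* if at most one of its unknowns lies outside $V$. A *$(V,W)$-derivation* is a derivation in the contracted system such that:

- every equation has weight at most $W$ and at most $r$ unknowns outside $V$;
- in every addition, at least one summand is $V$-thin.

The second condition is needed only for the TEP⁺ decoder.

**Lemma 8.** There is a constant $C_2$ such that whp, at index $i_1=i_0+\lceil C_2N\rceil$, every unit equation has a $(V_0,|V_0|+r)$-derivation.

*Proof.* Codewords supported on $\Gamma$ are constant on components. By Lemma 4, they are determined by their values on $V_0$, so they form a space of dimension at most $CN$. Consider the subspace that vanishes on the received bits. By (1), as long as it is nonzero, each new bit lowers its dimension with conditional probability at least $\omega$. For large $C_2$, it is whp zero at index $i_1$.

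For each bit $b$ of $\Gamma$, we now derive a thin equation $[b]+\varphi_b$, where $\varphi_b$ is a sum of unknowns of $V_0$. If $[b]\in V_0$, take $\varphi_b=[b]$. Treat the other bits in the order in which BP recovers them in Lemma 4. Start from the image of the check that recovers $b$, and add $[b']+\varphi_{b'}$ for the bit $b'$ on each of its other edges.

Making this substitution for all bits of a check, or for a received bit, gives an equation on $V_0$ alone. An assignment that satisfies all these equations extends, through the forms $\varphi_b$, to a codeword supported on $\Gamma$ that vanishes on the received bits. The assignment is therefore zero. Hence, these equations span all sums of unknowns of $V_0$. We can derive each $\varphi_b$ within $V_0$, and then obtain $[b]$. Every step satisfies Definition 2. ∎

### C. Halving the width

**Lemma 9.** Let $V\subseteq V'$ and $W\ge r$. Suppose that every set of $s$ elements of $V$ contains distinct $v,v'$ for which there is an initial equation $v+v'+v''$ with $v''\in V'$. Then every unit equation that has a $(V,W)$-derivation also has a $(V',\,W/2+r/2+s+2)$-derivation.

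*Proof.* Join $v$ and $v'$ by an edge whenever such an initial equation exists, and fix one such equation $g_{vv'}$ for each edge. Let $e$ be an equation of the given derivation, and let $\mathcal M$ be a matching among its unknowns in $V$. Define

$$e^{\mathcal M}=e+\sum_{vv'\in\mathcal M}g_{vv'} .$$

This equation has weight at most $|e|-|\mathcal M|$, and it has the same unknowns outside $V'$ as $e$. Put $W'=W/2+r/2+s$, and call $\mathcal M$ *good* for $e$ if $|e|-|\mathcal M|\le W'$.

First, suppose that $\mathcal M$ and $\mathcal M'$ are both good for $e$. Their symmetric difference consists of alternating paths and cycles. Switch these one after another, beginning with those that enlarge the matching and ending with those that shrink it. Each can be switched one edge at a time, with the deletions at most two ahead of the insertions. All intermediate matchings then have at least $\min(|\mathcal M|,|\mathcal M'|)-2$ edges. Each move adds one $V'$-thin initial equation. Thus, we can pass from $e^{\mathcal M}$ to $e^{\mathcal M'}$ in width $W'+2$.

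It remains to derive $e^{\mathcal M}$ for one good matching, which we do by induction. If $e$ is initial, the empty matching is good.

Otherwise $e=e_1+e_2$. Let $P_0$ be the set of unknowns common to $e_1$ and $e_2$, and let $P_1$ and $P_2$ be their remaining unknowns. Choose a maximal matching $\mathcal M_i$ in each $P_i\cap V$. By hypothesis, each leaves fewer than $s$ vertices uncovered. Hence $\mathcal M_0\cup\mathcal M_1$ covers at least $|e_1|-r-2s$ unknowns and is good for $e_1$. In the same way, $\mathcal M_0\cup\mathcal M_2$ is good for $e_2$, and $\mathcal M_1\cup\mathcal M_2$ is good for $e$. Moreover,

$$e_1^{\mathcal M_0\cup\mathcal M_1}+e_2^{\mathcal M_0\cup\mathcal M_2}=e^{\mathcal M_1\cup\mathcal M_2},$$

and one of the summands is $V'$-thin. This completes the induction. For a unit equation, the only matching is the empty one. ∎

Put $d=d^*-3(r+9)$, which is nonnegative for small $\eta_0$. By (2) and (3), there is a constant $C_1$ such that whp

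$$2^{-d}(|V_0|+4N)\le C_1N/\sqrt L .\tag{4}$$

**Proposition 2.** Whp, at index $i_1$, every unit equation has a $(V_d,\ r+8+C_1N/\sqrt L)$-derivation.

*Proof.* Start from Lemma 8, with $W_0=|V_0|+r$. By Lemma 7, we can apply Lemma 9 to $V_j\subseteq V_{j+1}$ for $j=0,\dots,d-1$. Since $s_j\le N4^{-j}+2$, the resulting widths satisfy

$$W_{j+1}-r-8\le\tfrac12(W_j-r-8)+N4^{-j}.$$

Hence $W_d\le r+8+2^{-d}(|V_0|+4N)$, and (4) applies. ∎

### D. Analysis of the TEP⁺ decoder

TEP⁺ retains only equations of weight one and two. This is enough when $N$ is of order $\sqrt L$, because a short sum can then be abbreviated by a single component.

**Proposition 3.** If $C_1N\le\sqrt L$, then whp TEP⁺ succeeds at index $i_1$.

*Proof.* Put $w=r+9$. By Proposition 2, every unit equation has a $(V_d,w)$-derivation. By (4), we have $N\le2^d$, so $s_j=2$ for $j\ge d$.

Let $U_j=V_j\cup\{0\}$. For distinct $a,a'\in V_{d^*-1}$, apply Lemma 7 at the least $j\ge d$ such that $a,a'\in V_j$. Call the third component $a\circ a'=a'\circ a$. Also set $a\circ a=0$ and $a\circ0=0\circ a=a$. Then $U_j\circ U_j\subseteq U_{j+1}$ for $d\le j<d^*$. In every case, $a+a'+(a\circ a')$ is zero or the image of a check.

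Since $d^*=d+3w$, every product of at most $2w$ elements of $U_{d+w}$ is defined, in any bracketing. The empty product is $0$.

Let $\equiv$ denote the final partition of Algorithm 1. The bits outside $\Gamma$ are in the class of $0$, and each component lies within one class. The stopping rule gives the following property:

$$\text{if }a+a'\text{ has the same reduction as a sum of at most }r\text{ checks, then }a\equiv a'.\tag{5}$$

Using two checks in (5), we see that $a\equiv a'$ implies $a\circ a''\equiv a'\circ a''$. Using four checks, which is allowed since $r\ge4$, we obtain

$$(a\circ a')\circ a''\equiv a\circ(a'\circ a'').$$

Consequently, the class of a product of at most $2w$ elements of $U_{d+w}$ depends only on which elements occur an odd number of times.

Call a component *named* if it is equivalent to an element of $U_{d+w}$, and fix one such element as its name. Components in $V_d$ are their own names. Suppose that an equation $e$ of a $(V_d,w)$-derivation has at most one unnamed unknown. Let $v(e)$ be that unknown, or $0$ if there is none. Let $\Pi(e)$ be a product of the names of its other unknowns. We prove by induction that

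$$v(e)\equiv\Pi(e).\tag{6}$$

If $e$ is the image of a check, forming $\Pi(e)$ uses at most $r-1$ further checks, and (5) gives (6). If $e$ comes from a received bit, its component is equivalent to $0$, and (6) holds.

A $V_d$-thin equation that satisfies (6) has no unnamed unknown. Indeed, its other unknowns would lie in $V_d$, so $\Pi(e)\in U_{d+w}$ would be a name for that unknown.

Now let $e=e_1+e_2$, where $e_2$ is thin. By induction, all unknowns of $e_2$ are named and $\Pi(e_2)\equiv0$. Thus $e$ and $e_1$ have the same unnamed unknowns. If there is at most one, then

$$\Pi(e)\equiv\Pi(e_1)\circ\Pi(e_2)\equiv\Pi(e_1)\equiv v(e_1)=v(e).$$

This proves (6). Unit equations are thin, so every component is named and equivalent to $0$. ∎

## VI. The Gain in the Finite-Length and Asymptotic Regimes

*Proof of Theorem 1.* Suppose first that $w\le\kappa_0n$ for a small constant $\kappa_0$. The quantity $N/\sqrt L=n\eta^3/\sqrt{\log(1/\eta)}$ is continuous and increasing in $\eta$. If it equals a constant multiple of $w$, then $\eta\le\eta_0$ for small $\kappa_0$, and

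$$L=\Theta\Big(\log\frac nw\Big),\qquad N=\Theta\Big(w\sqrt{\log\frac nw}\Big)\to\infty,\qquad n\eta^2=\Theta\Big(n^{1/3}w^{2/3}\log^{1/3}\frac nw\Big).$$

For the upper bound, choose $\eta$ so that $c_0N/\sqrt L=w$. Proposition 1 and monotonicity give $\tau_w>i_0$ whp. Lemma 4 then gives $G_w\le Cn\eta^2$.

For the lower bound, choose $\eta$ so that $C_1N/\sqrt L=w/(r+9)$. Since $w\ge r+9$, the width in Proposition 2 is at most $w$. By Lemma 5, we have $\tau_w\le i_1$ whp. By Lemma 2, whp

$$\tau_{\rm BP}-i_1\ge cn\eta^2-\lceil C_2n\eta^3\rceil\ge\tfrac c2\,n\eta^2\tag{7}$$

for small $\eta_0$.

If $w>\kappa_0n$, the result follows from $G_{\lfloor\kappa_0n\rfloor}\le G_w\le n$. ∎

*Proof of Theorem 2.* Choose $\eta$ so that $C_1N=\sqrt L$. Then $N\to\infty$ and $n\eta^2=\Theta((n\log n)^{1/3})$. Proposition 3 and (7) give the lower bound for TEP⁺, and Lemma 1 transfers it to junction-tree EP. Both upper bounds follow from Lemma 1 and Theorem 1. ∎

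*Proof of Corollary 1.* By the second fact recalled in Section II, $\tau_{\rm BP}/n\to1-\epsilon_{\rm BP}$ in probability. The BEC($\epsilon$) corresponds to an independent binomial index, equal to $(1-\epsilon+o(1))n$ whp. If $w=o(n)$, Theorem 1 gives $G_w=o(n)$ whp.

For the second statement, put $\kappa=b\delta^{3/2}/\sqrt{\log(1/\delta)}$ with $b$ fixed. As $\delta\to0$,

$$\kappa^{2/3}\log^{1/3}(2/\kappa)\sim(3/2)^{1/3}b^{2/3}\delta .$$

Apply Theorem 1 with $w=\lfloor\kappa n\rfloor$, once with $b$ small and once with $b$ large. ∎

## VII. Conclusions

For regular LDPC ensembles with variable degree at least three, we have found the order of the gain over BP at every width from $r+9$ to $n$. Junction trees with bounded bags gain at most order $(n\log n)^{1/3}$ erasures. The TEP decoder reaches this order once it may also use sums of up to $r$ checks. A better threshold requires linear width.

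These statements are asymptotic, and the constants are far from optimized. We make no claim about short codes or about a linear-time implementation of TEP⁺. For the original TEP decoder, and for junction trees whose bags grow with $n$, we give an upper bound but no matching lower bound. Irregular ensembles and other channels are not covered.

## Appendix A. Comparison of the Decoders. Proof of Lemma 1

1) Each support is a linear space defined by equations on at most $k$ bits. Enforcing agreement between nested sets either copies these equations or takes linear combinations within one set. Both operations have width at most $k$.

Conversely, if $e=e_1+e_2$ and all three equations have weight at most $w$, they involve at most $3w/2$ bits altogether. By induction, when $3w/2\le k$, each equation derived in width $w$ holds in every final support that contains its bits.

2) Assume that the retained equations have derivations of width $2k+r$. A newly retained equation is $f$ or $f$ plus a check, where $f=\sum_Se_S$ and $e_S$ is a combination of the equations in the old bag $S$. Hence $|f|\le k+r$.

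Root the old tree and accumulate this sum from the leaves. Consider a partial sum formed at bag $S$. A bit of it that lies outside $S$ occurs only in one child subtree, by the junction-tree property. It cannot cancel later, so it occurs in $f$. Every partial sum therefore has weight at most $2k+r$.

3) The final partition of TEP⁺ admits no merge by a single check. By induction, it contains every merge made by TEP.

A partition is described by equations of weight at most two that form a forest. To carry out Steps 2 and 3 of Algorithm 1, put the at most $r^2$ erased bits of the chosen checks in every bag of this forest, and add the checks one at a time. The equations of the merged partition are then implied, and we project onto its forest. ∎

## Appendix B. Graph Evolution Before the Critical Point. Proof of Lemma 2

*The process.* Give the sockets independent uniform labels in $(0,1)$. Start with all bits erased, and remove one variable per step while generating the matching.

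- If there is a degree-one check, match its socket to a uniformly random remaining stub, and select the variable of that stub.
- Otherwise, select the first remaining variable in the random order. We call such a step a *restart*.

Match the unmatched stubs of the selected variable to the remaining sockets with the largest labels. Then delete the variable and its $\ell$ sockets. Given the past, the socket with the largest label is uniform among those that remain. The process therefore generates a uniform matching, independent of the order.

Let the *level* $x(t)$ be the last label used in the first $t$ steps, with $x(0)=1$. Let $R_j(t)$ count the sockets in checks of degree $j$. Let $\widehat R_j(x)$ be $j$ times the number of checks with exactly $j$ labels below $x$. A socket is removed out of label order only when it is the last one of its check. Hence $R_j(t)=\widehat R_j(x(t))$ for $j\ge2$.

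Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each order statistic of the labels of a check. It gives, whp,

$$\sup_x|\widehat R_j(x)-\ell n\rho_j(x)|\le n^{3/5},\qquad2\le j\le r.\tag{8}$$

*The drift.* Let $\bar t$ be the first time at which $x(t)<x^*+\eta$, or at which $|R_j(t)-\ell n\rho_j(x(t))|>n^{3/5}$ for some $j\ge2$. The increment $\Delta$ of $R_1$ always satisfies $|\Delta|\le\ell$. If $t<\bar t$ and $R_1(t)>0$, its conditional mean is

$$-1+(\ell-1)\frac{R_2-R_1}{\sum_jR_j}+O(1/n)\le\mu(x(t))-1+O(n^{-2/5})\le-c\eta .$$

Put $\beta=c\eta/(2\ell^2)$ and $F_t=\cosh(\beta R_1(t))$. Taylor's formula and the inequality $\sinh z\ge\cosh z-1$ for $z\ge0$ give, for $t<\bar t$,

$$\mathbb E[F_{t+1}\mid\text{past}]\le F_t-c\eta\beta(F_t-1)+\beta^2\ell^2F_t=\big(1-\tfrac12c\eta\beta\big)F_t+c\eta\beta .$$

This also holds at a restart, where the first-order term vanishes. By induction,

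$$\mathbb E\big[F_t\,\mathbf 1\{t\le\bar t\}\big]\le2 .\tag{9}$$

In particular, whp $R_1(t)\le\sqrt n$ for all $t\le\bar t$. Counting sockets and using (8), we obtain $h(x(t))=1-t/n+O(n^{-2/5})$ for these $t$.

Let $t_a=\lfloor n(1-h(x^*+a\eta))\rfloor$. The function $h$ is increasing, and its derivative is bounded away from zero on $[x^*,1]$. Thus $t_2-t_3=\Theta(\eta n)$. Also, whp $t_2<\bar t$ and $x(t)\in[x^*+\eta,x^*+4\eta]$ for $t_3\le t\le t_2$.

*The restarts.* By (9), whp $R_1(t_3)=o(n\eta^2)$, because $\beta n\eta^2=\Theta(N)$. The martingale part of $R_1$ on $[t_3,t_2]$, stopped at $\bar t$, has variance $O(\eta n)=o(n^2\eta^4)$. If $Y$ restarts occur in $[t_3,t_2)$, then whp

$$0\le R_1(t_2)\le-c\eta(t_2-t_3)+(\ell+1)Y+o(n\eta^2).$$

Hence $Y\ge cn\eta^2$.

Stop the process at the first $t\ge t_3$ with $R_1(t)=0$, and let $\mathcal H$ be its history. Let $i_0$ be the position in the order of the latest restart variable. The remaining graph is the BP residual graph at index $i_0$. Neither its matching nor the order after $i_0$ has been exposed. Whp this time is less than $t_2$, which gives item 1. The $Y$ restart variables have distinct positions after $i_0$, and BP fails until the last of them is received. This gives item 2. ∎

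## Appendix C. Component Sizes. Proof of Lemma 3

Let $M=\Theta(n)$ be the number of stubs of $\Gamma$, and put $p=R_2/M$. The degree-two checks form a uniformly random set of $R_2/2$ disjoint pairs of stubs, and $(\ell-1)p=1-\Theta(\eta)$. Let $\bar k=\lceil\eta^{-2}\log^2N\rceil=o(\eta n)$.

*Trees.* Put $f=(\ell-2)k+2$. The stubs of $k$ given bits can be joined into a tree in $\ell^k((\ell-1)k)!/f!$ ways. Writing $(a)_j$ for a falling factorial, the expected number of tree components of size $k$ is

$$\binom{M/\ell}{k}\frac{\ell^k((\ell-1)k)!}{f!}\cdot\frac{(M-R_2)_f\prod_{i=0}^{k-2}(R_2-2i)}{(M)_{\ell k}} .$$

For $k\le2\bar k$, expanding the products gives

$$M\,\pi_k(p)\exp\Big(-\frac{k^2}{2M}\Big[\ell+\frac2p+\frac{(\ell-2)^2}{1-p}-\ell^2\Big]+O\Big(\frac kn+\frac{k^3}{n^2}\Big)\Big),$$

where

$$\pi_k(p)=\frac{((\ell-1)k)!}{k!\,f!}\,p^{k-1}(1-p)^f .$$

The square bracket vanishes at $p=1/(\ell-1)$, so it is $O(\eta)$. The expectation is therefore $M\pi_k(p)e^{O(\xi_k)}$, where $\xi_k=(k+\eta k^2)/n=o(1)$. The same computation for ordered pairs of distinct tree components of sizes $k,k'\le\bar k$ gives $M^2\pi_k(p)\pi_{k'}(p)e^{O(\xi_{k+k'})}$.

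The function $p(1-p)^{\ell-2}$ has a nondegenerate maximum at $1/(\ell-1)$. By Stirling's formula,

$$\pi_k(p)=\Theta(k^{-5/2}e^{-gk})\quad\text{with}\quad g=\Theta(\eta^2).\tag{10}$$

Let $k\le2\eta^{-2}$ be a power of two. The number of tree components with size in $[k,2k)$ has mean $\Theta(nk^{-3/2})$. Its variance divided by its squared mean is $O(k^{3/2}/n+\xi_{4k})=O(k^{3/2}/n)$. These ratios sum to $O(1/N)$. By Chebyshev's inequality, whp all these counts are within a factor two of their means.

Choose a constant $c_1\le1/2$ with $4c_1\eta^2\le g$. Consider the sum of $\exp(c_1\eta^2|v|)$ over the tree components with $\eta^{-2}\le|v|\le\bar k$. It has mean $\Theta(N)$ and variance $O(N)+o(N^2)$, so it is whp $O(N)$.

*Very large components.* Explore the component of a bit one stub at a time, stopping if its size exceeds $\bar k$. Each examined stub is paired with conditional probability at most $p'=p+C\bar k/n$, and $(\ell-1)p'=1-\Theta(\eta)$. The exploration is dominated by $p'$-percolation on the $\ell$-regular tree, whose root cluster has size $k$ with probability $\ell k\,\pi_k(p')$ [23]. By (10), the expected number of components larger than $\bar k$ is at most

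$$Cn\bar k^{-3/2}e^{-c\eta^2\bar k}\le CNe^{-c\log^2N}=o(1).$$

*Components with cycles.* A bit in such a component starts a path of $j\ge1$ distinct bits whose last bit has an additional edge back to the path. There are at most $M^j(\ell-1)^{j-1}\ell j$ choices of stubs for this figure. For $j\le\bar k$, each is present with probability at most $(p'/M)^j$, if the constant in $p'$ is large enough. The expected number of bits in cyclic components of size at most $\bar k$ is thus at most

$$C\sum_{j\ge1}j(1-c\eta)^j=O(\eta^{-2}).$$

Whp this number is at most $\eta^{-2}\log N$. These components add at most $\eta^{-2}(\log N)/k\le nk^{-3/2}$ to the count in item 1. They add at most $N^{1/2}\log N$ to the sum in item 2. Both items follow. ∎

## Appendix D. Passing the Critical Point. Proof of Lemma 4

Before exposing the matching of $\Gamma$, set aside $\lfloor\gamma n\rfloor$ degree-three checks as a *reserve*. Let $\mathcal D$ be the set of stubs attached to them. *Activate* each reserve socket, together with its stub, independently with probability $q=K\eta^2$.

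An auxiliary decoder is given the bits with an active stub, and peels using only the checks outside the reserve. Its outcome depends only on the matching outside the reserve and on the set of active stubs.

**Claim.** If the constant $\gamma$ is small and then $K$ is large, the auxiliary decoder whp leaves fewer than $\omega n$ bits.

*Proof of the claim.* Give the $M$ sockets of $\Gamma$ fresh uniform labels in $(0,x_0)$. Run the process of Appendix B without restarts, treating active sockets as degree-one checks. Let $Z_t$ count the remaining sockets that are active or belong to a degree-one check outside the reserve.

Let $Q(x)$ count the reserve checks with a label at least $x$. As in (8), whp the following hold uniformly in $x\le x_0$, up to errors $O(n^{3/5})$:

- $\widehat R_j(x)=\ell n\rho_j(x)$ for $j\ge2$, by binomial thinning;
- the number of labels below $x$ is $Mx/x_0$;
- $Q(x)\le3\gamma n(x_0-x)/x_0$.

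Suppose that at least $\omega n$ bits remain after $t$ steps, and let $x$ be the level. The second estimate shows that $x\ge c$ and $x_0-x\ge ct/n-O(n^{-2/5})$.

At least $\widehat R_2(x)-2Q(x)$ sockets lie in degree-two checks outside the reserve. The total number of remaining sockets is at least $\ell\omega n$ and at most $\sum_{j\ge2}\widehat R_j(x)+Q(x)+Z_t$. If $Z_t>0$, the drift of $Z_t$ is therefore at least

$$\mu(x)-1-C\gamma(x_0-x)-CZ_t/n-O(n^{-2/5}),$$

where $C$ does not depend on $\gamma$. We also have $\mu(x)\ge1-C\eta+c(x_0-x)$. For small $\gamma$, it follows that

$$\mathbb E[Z_{t+1}\mid\text{past}]\ge(1-C/n)Z_t+ct/n-C\eta .\tag{11}$$

Stop when $Z_t=0$, when fewer than $\omega n$ bits remain, or when (11) fails. Whp the third cause does not occur before one of the first two. The factor $(1-C/n)^{-t}$ lies between $1$ and a constant. Up to the stopping time, we thus have

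$$(1-C/n)^{-t}Z_t\ge Z_0+\frac{ct(t-1)}{2n}-C'\eta t+S_t,$$

where $S_t$ is a stopped martingale with bounded increments and $S_0=0$.

Whp $Z_0\ge2\gamma Kn\eta^2$. For large $K$, the first three terms on the right then sum to at least $n\eta^2+ct^2/(4n)$. By Doob's inequality, for any constant $c'>0$ and all $j\ge0$,

$$\mathbb P\Big(\max_{t\le2^j\eta n}|S_t|\ge c'4^jn\eta^2\Big)=O(8^{-j}/N).$$

Summing over $j$ shows that whp $Z_t$ stays positive until fewer than $\omega n$ bits remain. This proves the claim.

By the claim and (1), BP whp recovers all of $\Gamma$ once it knows the bits with an active stub. We show that this happens in both settings of the lemma.

*Item 1.* Given $\Gamma$, the bits have active stubs independently, each with probability at most $\ell q$. The next $\lceil2\ell qn\rceil$ bits of the order can be coupled to contain all of them whp. Hence $\tau_{\rm BP}\le i_0+Cn\eta^2$.

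*Item 2.* Given the degree-two checks, $\mathcal D$ is a uniformly random set of $3\lfloor\gamma n\rfloor$ free stubs. By (3) and hypergeometric concentration, it whp contains at least

$$s=\lfloor ce^{A/2}n\eta\rfloor$$

stubs of $V_0$, where $c$ does not depend on $A$. Condition on the matching outside the reserve, and fix a set $\mathcal D_0$ of $s$ such stubs. For small $\eta_0$, we have $s\le|\mathcal D|/4$.

The reserve checks split $\mathcal D$ into uniformly random triples. Expose the triples of unexposed stubs of $\mathcal D_0$ one at a time. Each of the first $\lfloor s/6\rfloor$ has exactly two stubs in $\mathcal D_0$ with conditional probability at least $cs/n$. Whp, the total number of triples with this property is therefore at least $ce^An\eta^2$. This exceeds $2q|\mathcal D|$ for large $A$.

Given their number, the third stubs of these triples form a uniformly random subset of $\mathcal D\setminus\mathcal D_0$, by symmetry. This subset can be coupled to contain, whp, a set in which each stub of $\mathcal D\setminus\mathcal D_0$ is present independently with probability $q$. Add each stub of $\mathcal D_0$ independently with the same probability. Given the matching outside the reserve, the resulting set has exactly the law of the active stubs.

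When the bits of $V_0$ are given, BP knows the bits that carry the stubs of $\mathcal D_0$. It recovers those that carry the third stubs in one round. It then whp knows all bits with an active stub, and so it whp recovers all of $\Gamma$. ∎
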